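# Short convergence proofs for an interior point method with a primal-dual $l_2$ barrier penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yamashita and Yabe proved that their primal-dual line search method accumulates only at shifted barrier KKT points, provided that the initial level set of the merit function is compact and the Hessian approximations are bounded and uniformly positive definite. We give a short, self-contained proof of this theorem. Descent follows from a comparison of three relative rates of change, and convergence from one trial step at a limit point. The proof extends the range of the exponent in the merit function from $0<\nu<2$ to $0<\nu\le2$, beyond which descent can fail. Under their local assumptions, we also give a short proof of their superlinear convergence theorem, without requiring the current iterate to satisfy the approximate shifted barrier KKT condition.

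## 1 Introduction

The method studied in this paper solves problems of the form

$$\text{minimize } f(x),\quad x\in\mathbf R^n,\qquad \text{subject to } g(x)=0,\quad x'\equiv Ex\ge0. \tag{1}$$

Here $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are continuously differentiable, and $E$ consists of $p\ge1$ distinct rows of the identity matrix. With multipliers $y\in\mathbf R^m$ and $z\in\mathbf R^p$, put

$$w=(x,y,z),\qquad L(w)=f(x)-y^tg(x)-z^tx',\qquad \Omega=\{w\mid x'>0,\ z>0\}.$$

Write $A=A(x)$ for the Jacobian matrix of $g$, and let $X'=\operatorname{diag}(x')$, $Z=\operatorname{diag}(z)$ and $e=(1,\dots,1)^t\in\mathbf R^p$. The residuals

$$r(w,\mu)=\begin{pmatrix}\nabla f(x)-A^ty-E^tz\\ g(x)+\mu y\\ X'z-\mu e\end{pmatrix},\qquad r_0(w)=r(w,0) \tag{2}$$

are related by

$$r(w,\mu)=r_0(w)+\mu\,(0,y,-e). \tag{3}$$

A Karush-Kuhn-Tucker (KKT) point is a zero of $r_0$ with $x'\ge0$ and $z\ge0$. For $\mu>0$, a shifted barrier KKT (SBKKT) point is a zero of $r(\cdot,\mu)$ in $\Omega$. Such points correspond to the stationary points of the function

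$$F_0(x)=f(x)-\mu\sum_{i=1}^p\log x_i'+\frac1{2\mu}\|g(x)\|^2 \tag{4}$$

of Fiacco and McCormick [3].

Primal-dual merit functions for finding SBKKT points were introduced by Forsgren and Gill [4] and by Yamashita and Yabe [10]. Kato, Yabe and Yamashita [6] later carried the second approach over to semidefinite programming. Local convergence of related methods is analyzed, for example, by Yamashita and Yabe [9], Gould, Orban, Sartenaer and Toint [5], and Armand, Benoist and Orban [1].

The main theorem of [10], its Theorem 2, states the global convergence of a line search method for fixed $\mu$. The proof there computes the gradient of the merit function and derives descent through a series of lemmas. It then establishes uniform bounds on the reduced matrices, the directions and the initial step sizes, and applies the mean value theorem at the last rejected trial point. One can quote the theorem on gradient related directions [2, Proposition 1.2.1] for this last step, but that only moves the argument into the reference.

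Our proof needs one lemma, which never forms the gradient of the primal-dual term, followed by a continuity argument that uses only the sign of the directional derivative. It quotes no convergence theorem and no lemma of [10]. We also prove the other two theorems of [10], keeping their numbers. In the local theorem, one inequality replaces the separate treatment of active and inactive indices and the estimates involving the previous iterate.

The algorithms, the merit function, the reduced equation (9) and the idea of applying mean inequalities to the products $x_i'z_i$ are taken from [10]. Proving convergence from a locally uniform decrease near a nonstationary point is a classical technique (see Polak [7]). Our contribution is the shorter route through these ingredients, in particular the estimate (11) and the use of Lemma 2. All comparisons refer to the 1999 text of [10]; we have not compared the proofs in its journal version or in [6].

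Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\Delta x'=E\Delta x$. Stopping tolerances may be zero, so that statements about infinite sequences are not vacuous.

## 2 The method and its global convergence

### 2.1 Outer iteration

The outer iteration drives $\mu$ to zero.

**Algorithm IP**

**Step 0.** Choose $w_0\in\Omega$, $\varepsilon\ge0$, $M_c>0$ and positive numbers $\mu_k\downarrow0$. Put $k=0$.

**Step 1.** Stop if $\|r_0(w_k)\|\le\varepsilon$.

**Step 2.** Compute $w_{k+1}\in\Omega$ with

$$\|r(w_{k+1},\mu_k)\|\le M_c\mu_k. \tag{5}$$

**Step 3.** Increase $k$ by one and return to Step 1. □

**Theorem 1** *If Algorithm IP generates an infinite sequence with $\{x_k\}$ and $\{y_k\}$ bounded, then $\{z_k\}$ is bounded and every accumulation point of $\{w_k\}$ is a KKT point.*

*Proof.* By (3) and (5), $r_0(w_k)\to0$. This gives the second assertion, because $w_k\in\Omega$. Since $EE^t=I$, we have $z_k=E\big(\nabla f(x_k)-A(x_k)^ty_k-\nabla_xL(w_k)\big)$, which gives the first. □

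### 2.2 The Newton direction and the merit function

For the rest of Section 2, $\mu>0$ is fixed. Given $w\in\Omega$ and an $n\times n$ matrix $G$, which stands for $\nabla_x^2L(w)$ or an approximation to it, the direction $\Delta w$ is defined by

$$J\Delta w=-r(w,\mu),\qquad J=\begin{pmatrix}G&-A^t&-E^t\\ A&\mu I&0\\ ZE&0&X'\end{pmatrix}. \tag{6}$$

With $u_i=x_i'z_i$, the last two block rows read

$$A\Delta x+\mu\Delta y=-(g(x)+\mu y), \tag{7}$$

$$z_i\Delta x_i'+x_i'\Delta z_i=\mu-u_i,\qquad i=1,\dots,p. \tag{8}$$

Thus $y+\Delta y=-(g(x)+A\Delta x)/\mu$ and $z+\Delta z=(X')^{-1}(\mu e-ZE\Delta x)$. Substitution into the first row gives

$$H\Delta x=-\nabla F_0(x),\qquad H=G+E^t(X')^{-1}ZE+\frac1\mu A^tA. \tag{9}$$

The matrix $H$ is the Schur complement of the nonsingular block $\operatorname{diag}(\mu I,X')$ in $J$. Hence $J$ is nonsingular whenever $H$ is positive definite.

For constants $\rho>0$ and $\nu>0$, the merit function of [10] is

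$$F(w)=F_0(x)+\rho\log\frac{T+Q}{P}, \tag{10}$$

where

$$T=\frac1p\Big(\sum_{i=1}^pu_i\Big)^{\nu},\qquad Q=\|g(x)+\mu y\|^2+\|u-\mu e\|^2,\qquad P=\Big(\prod_{i=1}^pu_i\Big)^{\nu/p}.$$

It is continuously differentiable on $\Omega$. The reason for descent is that, along $\Delta w$, neither term of the numerator has a larger relative rate of growth than the denominator.

**Lemma 1** *Let $0<\nu\le2$ and $w\in\Omega$. If $H$ is positive definite and $r(w,\mu)\ne0$, then $\nabla F(w)^t\Delta w<0$.*

*Proof.* A dot denotes the derivative at $w$ along $\Delta w$. By (7) and (8), $\dot u_i=\mu-u_i$ and $\dot Q=-2Q$. The Cauchy-Schwarz inequality $(\sum u_i)(\sum 1/u_i)\ge p^2$ then yields

$$\frac{\dot P}{P}=\nu\Big(\frac\mu p\sum\frac1{u_i}-1\Big)\ \ge\ \nu\Big(\frac{\mu p}{\sum u_i}-1\Big)=\frac{\dot T}{T}\ >\ -2.$$

Put $a=\dot T/T$. Using (9), we obtain

$$\dot F\le-\Delta x^tH\Delta x+\rho\Big(\frac{aT-2Q}{T+Q}-a\Big)=-\Delta x^tH\Delta x-\rho\,\frac{(a+2)Q}{T+Q}. \tag{11}$$

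The right-hand side is negative unless $\Delta x=0$ and $Q=0$. In that case (7) and (8) give $\Delta w=0$, and so $r(w,\mu)=0$ by (6). □

The bound on $\nu$ cannot be raised. Take $n=p=1$, $f(x)=x$, $g\equiv0$, $G=1$, $\mu=1$ and $w=(1,0,z)$. Then $\Delta x=0$, $a=\nu(1/z-1)$, and (11) holds with equality. Hence $\dot F>0$ if $\nu>2$ and $z>\nu/(\nu-2)$.

### 2.3 Line search algorithm

For $\gamma\in(0,1)$, the first trial step size is

$$\bar\alpha=\gamma\Big/\max_{1\le i\le p}\ \max\Big\{\gamma,\ -\frac{\Delta x_i'}{x_i'},\ -\frac{\Delta z_i}{z_i}\Big\}. \tag{12}$$

This equals the quantity $\min\{\gamma\alpha_{\max},1\}$ of [10], where $\alpha_{\max}\in(0,\infty]$ is the step to the boundary of $\Omega$. The form (12) shows that $\bar\alpha$ is a positive continuous function of $(w,\Delta w)$ for $w\in\Omega$, and that $w+\alpha\Delta w\in\Omega$ for $0\le\alpha\le\bar\alpha$.

**Algorithm LS**

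**Step 0.** Choose $w_0\in\Omega$, $\varepsilon'\ge0$ and $\gamma,\beta,\varepsilon_0\in(0,1)$. Put $k=0$.

**Step 1.** Stop if $\|r(w_k,\mu)\|\le\varepsilon'$.

**Step 2.** Choose $G_k$. Compute $\Delta w_k$ and $\bar\alpha_k$ from (6) and (12) at $(w_k,G_k)$, and put $d_k=\nabla F(w_k)^t\Delta w_k$.

**Step 3.** Let $l_k$ be the least integer $l\ge0$ with

$$F(w_k+\bar\alpha_k\beta^l\Delta w_k)-F(w_k)\le\varepsilon_0\bar\alpha_k\beta^ld_k. \tag{13}$$

**Step 4.** Put $w_{k+1}=w_k+\bar\alpha_k\beta^{l_k}\Delta w_k$, increase $k$ by one and return to Step 1. □

We use the assumptions of [10], including both relaxations mentioned there.

**Assumption G**

**(G1)** $f$ and $g$ are continuously differentiable.

**(G2)** The set $\{w\in\Omega\mid F(w)\le F(w_0)\}$ is compact.

**(G3)** The matrices $G_k$ are bounded and uniformly positive definite. If $p=n$, they need only be bounded and positive semidefinite.

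By (G3), $H$ is positive definite for every $w\in\Omega$ and every $G$ in the closure of $\{G_k\}$. In the case $p=n$, this holds because $E^t(X')^{-1}ZE$ is positive definite.

**Theorem 2** *Let $0<\nu\le2$ and let Assumption G hold. Then Algorithm LS is well defined. If it generates an infinite sequence, that sequence has an accumulation point, and every accumulation point is an SBKKT point.*

*Proof.* Lemma 1 gives $d_k<0$, so (13) holds for large $l$ and $F(w_k)$ decreases. By (G2), the values $F(w_k)$ converge, and $\{w_k\}$ has accumulation points, all of which lie in $\Omega$.

Suppose that one of them, $\hat w$, is not an SBKKT point. Take a subsequence $K$ along which $(w_k,G_k)\to(\hat w,\hat G)$. Since $J$ is nonsingular at $(\hat w,\hat G)$, the quantities $\Delta w_k$, $\bar\alpha_k$ and $d_k$ converge along $K$ to their values $\Delta\hat w$, $\hat\alpha>0$ and $\hat d$ at this pair. Lemma 1 gives $\hat d<0$. As $\varepsilon_0<1$, we can therefore fix an integer $l\ge0$ with

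$$F(\hat w+\hat\alpha\beta^l\Delta\hat w)-F(\hat w)<\varepsilon_0\hat\alpha\beta^l\hat d.$$

By continuity, this same $l$ satisfies (13) for all large $k\in K$. For these $k$ we have $l_k\le l$, and hence

$$F(w_{k+1})-F(w_k)\le\varepsilon_0\bar\alpha_k\beta^ld_k\ \longrightarrow\ \varepsilon_0\hat\alpha\beta^l\hat d<0.$$

This contradicts the convergence of $F(w_k)$. □

## 3 Superlinear convergence

The local method of [10] changes $\mu$ and $\gamma$ at every step and does not backtrack.

**Algorithm IPlocal**

**Step 0.** Choose $w_0\in\Omega$ and $\varepsilon\ge0$. Put $k=0$.

**Step 1.** Stop if $\eta_k\equiv\|r_0(w_k)\|\le\varepsilon$.

**Step 2.** Choose $\mu_k>0$, $\gamma_k\in(0,1)$ and $G_k$. With these data at $w_k$, let $J_k$ and $\Delta w_k$ be given by (6), and let $\alpha_k$ be the step size (12).

**Step 3.** Put $w_{k+1}=w_k+\alpha_k\Delta w_k$, increase $k$ by one and return to Step 1. □

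The assumptions are again those of [10].

**Assumption L**

**(L1)** $\{w_k\}$ converges to a KKT point $w^*=(x^*,y^*,z^*)$.

**(L2)** $f$ and $g$ are twice continuously differentiable, with second derivatives Lipschitz continuous at $x^*$.

**(L3)** At $w^*$, the active constraint gradients are linearly independent, complementarity is strict, and the second order sufficient condition holds.

**(L4)** $\mu_k=\xi_k\eta_k^{1+\tau_1}$ and $1-\gamma_k=\kappa\xi_k\eta_k^{\tau_2}$ with $1/M'\le\xi_k\le M'$, for constants $M'>0$, $0<\kappa<1$ and $0<\tau_1<\min(1,\tau_2)$.

**(L5)** For a sufficiently small $\delta>0$ and some $\tau_3>\tau_1$,

$$\|G_k-\nabla_x^2L(w^*)\|<\delta,\qquad \|(G_k-\nabla_x^2L(w_k))\Delta x_k\|=O(\|\Delta w_k\|^{1+\tau_3}).$$

We recall the standard argument (see [3]) that the Jacobian matrix $J_*=\nabla r_0(w^*)$ is nonsingular. Let $J_*(v_x,v_y,v_z)=0$. The second block row gives $A(x^*)v_x=0$. The third row and strict complementarity give $(Ev_x)_i=0$ for active $i$ and $(v_z)_i=0$ for inactive $i$. Multiplying the first row by $v_x^t$ now gives $v_x^t\nabla_x^2L(w^*)v_x=0$, so $v_x=0$ by the second order condition. The first row and linear independence then give $v_y=0$ and $v_z=0$.

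In (L5) it suffices that $\delta\|J_*^{-1}\|<1$. Indeed, $\limsup\|J_k-J_*\|\le\delta$, so $J_k^{-1}$ exists and is bounded for large $k$. Together with (3), (L4) and the nonsingularity of $J_*$, this yields

$$\|\Delta w_k\|=O(\eta_k),\qquad \|w_k-w^*\|=O(\eta_k),\qquad \eta_k=O(\|w_k-w^*\|). \tag{14}$$

The next lemma decides when the unit step is taken. Like the feasibility tests for full Newton steps in linear programming (see [8]), it uses only the linearized complementarity equation.

**Lemma 2** *Let $w\in\Omega$ and $0<\gamma<1$, and let $\Delta w$ satisfy (8). Then the step size (12) equals one whenever*

$$(1-\gamma)\|r_0(w)\|+\|\Delta w\|^2/\gamma\le\mu. \tag{15}$$

*Proof.* Suppose that $\bar\alpha<1$. Since (8) and (12) are symmetric in $x'$ and $z$, we may assume that $\Delta x_i'<-\gamma x_i'$ for some $i$. Then $x_i'<\|\Delta w\|/\gamma$, and (8) gives

$$\mu=z_i(x_i'+\Delta x_i')+x_i'\Delta z_i<(1-\gamma)u_i+\|\Delta w\|^2/\gamma.$$

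As $u_i\le\|r_0(w)\|$, this contradicts (15). □

**Theorem 3** *Let Algorithm IPlocal generate an infinite sequence satisfying Assumption L, and let $0<M_c<\sqrt p$. The following hold for all sufficiently large $k$.*

*(i) Every $\hat w=(\hat x,\hat y,\hat z)\in\Omega$ with $\|r(\hat w,\mu_k)\|\le M_c\mu_k$ satisfies*

$$\frac{\sqrt p-M_c}{M'}\,\eta_k^{1+\tau_1}\le\|r_0(\hat w)\|\le M'\Big(\sqrt{p+\|\hat y\|^2}+M_c\Big)\eta_k^{1+\tau_1}.$$

*(ii) $\alpha_k=1$.*

*(iii) $\|r(w_k+\Delta w_k,\mu_k)\|\le M_c\mu_k$.*

*Consequently, $\|w_{k+1}-w^*\|=O(\|w_k-w^*\|^{1+\tau_1})$.*

*Proof.* (i) By (3), $\|r_0(\hat w)\|$ differs from $\mu_k\sqrt{p+\|\hat y\|^2}$ by at most $M_c\mu_k$. Now apply (L4).

(ii) By (L4) and (14), $\gamma_k\to1$ and the left-hand side of (15) is $O(\eta_k^{1+\tau_2})+O(\eta_k^2)=o(\mu_k)$. Thus Lemma 2 applies.

(iii) By (3) and (6),

$$r(w_k+\Delta w_k,\mu_k)=\big(\nabla r(w_k,\mu_k)-J_k\big)\Delta w_k+\int_0^1\big(\nabla r_0(w_k+s\Delta w_k)-\nabla r_0(w_k)\big)\Delta w_k\,ds.$$

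The first term has norm $\|(\nabla_x^2L(w_k)-G_k)\Delta x_k\|=O(\eta_k^{1+\tau_3})$. By (L2) and (14), both matrices in the integrand are within $O(\eta_k)$ of $J_*$, so the integral is $O(\eta_k^2)$. Both terms are therefore $o(\mu_k)$.

Finally, (ii) and (iii) allow us to take $\hat w=w_{k+1}$ in (i). Since $\{y_k\}$ is bounded, $\eta_{k+1}=O(\eta_k^{1+\tau_1})$, and (14) gives the stated rate. □

In [10], assertion (ii) carries the additional hypothesis $\|r(w_k,\mu_{k-1})\|\le M_c\mu_{k-1}$, which is not needed here.

The upper bound in (i) is written in [10] with an unspecified constant, and the proof there treats $\hat y$ as bounded. We display the dependence on $\hat y$ because it cannot be removed. For example, let $f(x)=x_2$, $g(x)=x_1^3-3x_1$ and $x'=x_2$, so that (L2) and (L3) hold at $x^*=0$. For every $\mu>0$, the point $\hat x=(1,\mu)$, $\hat y=2/\mu$, $\hat z=1$ satisfies $r(\hat w,\mu)=0$, while $\|r_0(\hat w)\|\ge2$.

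## 4 Relation between the global and local results

Under the hypotheses of Theorem 2, Algorithm LS stops after finitely many steps when $\varepsilon'>0$. Otherwise the residual would tend to zero along a subsequence while remaining larger than $\varepsilon'$. Hence, if these hypotheses hold for each inner iteration, Algorithm LS with $\varepsilon'=M_c\mu_k$ carries out Step 2 of Algorithm IP. Theorem 1 then applies whenever the outer sequences $\{x_k\}$ and $\{y_k\}$ are bounded.

Theorem 3 shows that, under Assumption L, one full Newton step eventually meets the test (5). As in [10], it does not assert that this step passes the Armijo test (13). To use the local result within Algorithm IP, one follows the suggestion of [10] and accepts a full step that satisfies (5) without testing the merit function.
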